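# When Can a Common-Gain Ensemble Filter Solve the Kushner-Stratonovich Equation? An Observability Criterion for Additive Particle Updates

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Ensemble filters of Kalman type avoid weights by moving each particle through $x\mapsto x+G\{y-h(x)\}$, with one gain matrix $G$ for the whole ensemble. We ask when some data-dependent choice of gains makes the ensemble converge to the true nonlinear filter as the time step vanishes, for every non-atomic prior with finite variance. The model coefficients are assumed time-independent and globally Lipschitz. For a non-affine sensor and additive process noise, such gains exist if and only if the model has no *hidden translation*, a nonlinear analogue of strong observability. In particular, a non-affine sensor without periods, even a scalar one, suffices for every drift and diffusion in every dimension. We also settle the case of affine sensors in dimension at least two, provided the signal is noise-free, or has additive noise and a drift that is affine up to a bounded term. The drift must then also be nonlinear in a noise-free direction. For inner iterations with a non-affine sensor and a common offset, we identify exactly which transport maps can be approximated. The positive results are existence theorems. They do not bound the number of time steps or the cost of finding the gains.

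**Keywords:** *Kushner-Stratonovich equation; additive updates; common gain; inner iterations; strong observability; Lie brackets*

# 1. Introduction

The conditional law of a partially observed diffusion solves the Kushner-Stratonovich (KS) equation [1]. Weighted particle filters approximate it consistently, but their weights collapse when the data are informative [2]. The ensemble Kalman filter [3] avoids weights by adding to each particle its own innovation, multiplied by a gain matrix that all particles share. Sarkar and Roy [4] derived an update of this form from the KS equation, in non-iterative and iterative versions. They proposed the resulting EnKS filter as a convergent, weight-free solver for nonlinear problems with bounded Lipschitz sensors.

The existing theory gives little support to that hope. With the covariance gain, the large-ensemble limit generally differs from the filter [5], although it is accurate for nearly linear models [6]. Exact weight-free representations use a gain that varies from particle to particle [7, 8]. The closest work on a common gain is that of Jorgensen and Marzouk [9]. They characterize the laws that a single affine update of the usual kind conditions exactly, and leave the multi-step problem open. Meanwhile, gains and more general updates are increasingly learned from simulations [10-12]. It is thus of interest to know whether the inconsistency comes from the covariance formula or from the additive form itself.

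We show that the answer is decided by an observability condition. A common gain cannot separate two particles that differ by a period of the sensor. The drift can separate them, but only in directions that the process noise does not mask. For a non-affine sensor and additive noise, this is the only obstruction (Theorem 1). When it is absent, the non-iterative recursion of [4], applied to the state and changed only in its gain, can be made to converge to the KS solution. When it is present, there are priors for which no data-dependent gains converge, however many inner iterations are used (Theorem 4). For affine sensors, the drift must also supply the nonlinearity (Theorem 2).

The proof is related to the control theory of residual networks [13-16], from which we take the use of Lie brackets and the device of shrinking cells to points before interpolating. The characterizations in [15, 16] allow the nonlinearity to be composed with linear maps. A filter has no such freedom at the outset, and it can use its drift only forwards in time and together with the noise. Our main tools are a Wronskian identity of a kind known for vector fields on the line [17], and an amplification argument in the spirit of high-gain observers [18]. For linear models, our condition reduces to strong observability [19]. Lemma 5 uses a double bracket familiar from Hamiltonian shears [20] and an encoding similar to that of [21].

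Section 2 states the model and the criterion, and Section 3 defines the filters. Sections 4 and 5 treat the non-iterative and iterative forms. Section 6 gives examples and Section 7 concludes. The proofs of **Theorems 1-4** are in **Appendix I**.

## 2. Statement of the problem

The signal $X_t\in\mathbb R^n$ and the measurement $Y_t\in\mathbb R^q$ satisfy

$$dX_t=b(X_t)\,dt+f(X_t)\,dB_t,\qquad X_0\sim\pi_0, \tag{2.1}$$

$$dY_t=h(X_t)\,dt+\sigma\,dW_t,\qquad Y_0=0. \tag{2.2}$$

The Brownian motions $B,W$ and the state $X_0$ are independent. *Throughout, $b,f,h$ are globally Lipschitz, $h$ is not constant, $\sigma$ is a constant invertible matrix, and $\pi_0$ has a finite second moment.* The filter $\pi_t$ is the law of $X_t$ given $\{Y_s,\,s\le t\}$. With $\mathrm L$ the generator of (2.1), it solves

$$d\pi_t(\phi)=\pi_t(\mathrm L\phi)\,dt+\{\pi_t(\phi h)-\pi_t(\phi)\pi_t(h)\}^T(\sigma\sigma^T)^{-1}\{dY_t-\pi_t(h)\,dt\}. \tag{2.3}$$

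Its paths are continuous [1] in the weak topology, which we metrize by

$$d(\mu,\nu)=\sup\{|\mu(\phi)-\nu(\phi)|:\ |\phi|\le1,\ \mathrm{Lip}(\phi)\le1\}.$$

Let $\mathcal N$ be the span of the columns of all the matrices $f(x)$. We say that $b$ is *affine modulo* $\mathcal N$ if $\ell\circ b$ is affine for every linear functional $\ell$ vanishing on $\mathcal N$. The periods of a continuous function $g$ form a closed subgroup $\mathrm{Per}(g)=\{p:g(\cdot+p)=g\}$ of $\mathbb R^n$. For a closed subgroup $P$, let $P^\circ$ be the largest linear subspace it contains.

**Definition 1.** A closed subgroup $P\subset\mathbb R^n$ is *hidden* if

$$h(x+p)=h(x),\qquad b(x+p)-b(x)\in P^\circ+\mathcal N\qquad\text{for all }x\in\mathbb R^n,\ p\in P. \tag{2.4}$$

The largest hidden group is found from the recursion

$$P_1=\mathrm{Per}(h),\qquad P_{r+1}=P_r\cap\bigcap_{\ell}\mathrm{Per}(\ell\circ b), \tag{2.5}$$

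where $\ell$ runs over a basis of the functionals vanishing on $P_r^\circ+\mathcal N$. By induction, every hidden group lies in every $P_r$. If $P_{r+1}^\circ=P_r^\circ$, then $P_{r+2}=P_{r+1}$. Counting dimensions shows that $P_*:=P_{n+1}$ is a fixed point of the recursion, and is therefore hidden. Its non-zero elements are the *hidden translations*.

For a linear model, $P_*$ is the weakly unobservable subspace, with the noise regarded as an unknown input [19].

## 3. Discretization with a common gain

Let $t_i=i\Delta$ and $y_i=(Y_{t_i}-Y_{t_{i-1}})/\Delta$. The particles $Z^{(1)},\dots,Z^{(N)}$ start from $\pi_0$ and are driven by Brownian motions $B^{(j)}$. All these inputs are independent of each other and of $(X,Y)$.

*Prediction*

$$\tilde Z_i^{(j)}=Z_{i-1}^{(j)}+b(Z_{i-1}^{(j)})\Delta+f(Z_{i-1}^{(j)})\big(B^{(j)}_{t_i}-B^{(j)}_{t_{i-1}}\big) \tag{3.1}$$

*Additive update*

$$Z_i^{(j)}=\tilde Z_i^{(j)}+G_i\{y_i-h(\tilde Z_i^{(j)})\} \tag{3.2}$$

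A *gain rule* specifies each $G_i\in\mathbb R^{n\times q}$ as a Borel function of $y_1,\dots,y_i$. Gains computed from the moments of an infinite ensemble are of this kind.

Given the data, the particles are independent with a common law $\mu_i$. Hence, if $|\phi|\le1$ and $\mathrm{Lip}(\phi)\le1$,

$$E\Big|\frac1N\sum_{j=1}^N\phi(Z_i^{(j)})-\pi_{t_i}(\phi)\Big|^2\le\frac1N+2E\,d(\mu_i,\pi_{t_i}). \tag{3.3}$$

The sampling term depends on neither the dimension nor the noise level. The question is whether the bias can be removed.

**Definition 2.** The model is *realizable* if, for every non-atomic $\pi_0$ and every $T>0$, there are gain rules, one for each $\Delta$, such that

$$\lim_{\Delta\to0}\ \max_{t_i\le T}E\,d(\mu_i,\pi_{t_i})=0. \tag{3.4}$$

Some condition on atoms is needed, since the scheme cannot split an atom when $f=0$.

## 4. The non-iterative form

The gains are built from *programs*. A program is a finite sequence of operations of three types: a translation, a map $x\mapsto x+h_k(x)a$ with $a\in\mathbb R^n$ and $h_k$ a component of $h$, and a run of (2.1) for a fixed time with fresh noise.

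*Pseudo-code 1: the gain rule used in the proofs*

1. Fix a short period $\tau$ and a finite list of laws that approximate the likely values of the filter.
2. At each time $r\tau$, select the listed law nearest to $\pi_{r\tau}$. During the next period, execute a short program that carries the law of the particles close to it.
3. To translate by $c$, use $G_i=c\,y_i^T/|y_i|^2$.
4. To apply $x\mapsto x+h_k(x)a$, wait until the $k$-th component of the measurement satisfies $|y_i^k|\le1$. Use $G_i=-a\,e_k^T$, where $e_k$ is the $k$-th unit vector, and translate by $y_i^ka$ at the next step.
5. At all other steps use $G_i=0$.

The main work is to decide when the programs in step 2 exist.

***Theorem 1:***

*Let $h$ be non-affine. If $P_*=\{0\}$, the model is realizable. If $f$ is constant, the converse also holds. In particular, a non-affine sensor with no non-zero period gives a realizable model for all $b$, $f$ and $\sigma$.*

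***Theorem 2:***

*Let $n\ge2$, let $h$ be affine and let $f$ be constant. Assume that $f=0$, or that $b$ differs from an affine map by a bounded function. Then the model is realizable if and only if $P_*=\{0\}$ and $b$ is not affine modulo $\mathcal N$.*

**Remark 1.** Pseudo-code 1 lets $G_i$ depend on the current measurement. If non-uniform partitions of vanishing mesh are allowed, both theorems also hold with $G_i$ depending only on $y_1,\dots,y_{i-1}$. This is proved in Appendix I.

Step 2 refers to the filter itself. Convergent gains can nevertheless be specified without it, by a proper score as in [12]. Put $k(x,x')=e^{-|x-x'|^2}$, take $\Delta=T/i$, and define

$$\mathcal J=E\big[k(Z_i^{(1)},Z_i^{(2)})-2k(Z_i^{(1)},X_T)\big]. \tag{4.1}$$

This expectation involves only a simulated signal, its measurements and two particles.

**Corollary 1.** *For a realizable model and a non-atomic prior, any gain rules that minimize $\mathcal J$ up to $o(1)$ as $i\to\infty$ satisfy $E\,d(\mu_i,\pi_T)\to0$.*

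Indeed, conditioning on the data gives $\mathcal J=E\|\mu_i-\pi_T\|_k^2-E\|\pi_T\|_k^2$, where $\|m\|_k^2=\iint k\,dm\,dm$. This norm is bounded on probability measures and metrizes their weak convergence [22]. By (3.4), the infimum of the first term tends to zero, and the second does not depend on the gains.

## 5. An iterative version

At a fixed time, consider the inner iterations

$$x\mapsto x+G^{(l)}\{y-h(x)\}+c^{(l)},\qquad l=1,\dots,\kappa. \tag{5.1}$$

This is the iteration of [4] with a common offset $c^{(l)}$ added. Square-root filters contain such an offset, because they update the mean and the deviations from it with different gains.

***Theorem 3:***

*Let $h$ be non-affine and let $S:\mathbb R^n\to\mathbb R^n$ be Borel. The following are equivalent.*

*(i) For every law $\mu$, the map $S$ is a limit in $\mu$-probability of finite compositions of updates (5.1).*

*(ii) $S(x+p)=S(x)+p$ for all $x$ and all $p\in\mathrm{Per}(h)$.*

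A non-atomic law can be transported to any law by a Borel map. So if $h$ is non-affine and has no non-zero period, inner iterations carry any non-atomic predicted law arbitrarily close to its posterior, whatever the distribution of the measurement noise.

The next theorem gives obstructions that iterations do not remove.

***Theorem 4:***

*Let $f$ be constant. Consider the schemes that alternate (3.1), on any partition, with finitely many updates (5.1), whose gains and offsets are measurable functions of the measurement record. In each case below there are $T>0$ and $c>0$ such that all these schemes satisfy*

$$E\,d(\mu_i,\pi_T)\ge c\qquad\text{whenever }t_i\le T. \tag{5.2}$$

*(a) $P_*\ne\{0\}$, and $\pi_0$ is a suitable compactly supported density.*

*(b) $h$ is affine, $b$ is an affine map plus a bounded $\mathcal N$-valued function, and $\pi_0$ is a suitable compactly supported density.*

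*(c) $\pi_0$ is any compactly supported law under which $h$ is not almost surely constant, and the schemes are restricted so that the norms of the gains in step $i$ sum to at most $\Lambda(t_i-t_{i-1})$, for a fixed $\Lambda$.*

Since $\pi_t$ is continuous, (5.2) rules out (3.4). By (c), the gains in Theorems 1 and 2 cannot in general be kept uniformly of order $\Delta$.

## 6. Illustrations

### 6.1 Example 1: Bounded scalar sensors

The sensor $h(x)=e^{-|x|^2}$ has no non-zero period, so it gives a realizable model for every signal in every dimension.

For a scalar Brownian signal with $h(x)=\sin x$, we have $P_*=2\pi\mathbb Z$, and no gain rule works for all priors. This model meets the hypotheses of Theorem 1 of [4]. Those hypotheses therefore do not ensure that the large-ensemble limit converges to the filtering distribution.

### 6.2 Example 2: Range-only tracking

Let $dU=V\,dt$ and $dV=dB$, with $U,V\in\mathbb R^2$ and $h=|U|$. Both $P_1$ and $\mathcal N$ equal the velocity subspace. A change of velocity changes the drift of $U$, so $P_2=\{0\}$. The model is realizable, including for priors whose posteriors are ring-shaped.

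### 6.3 Example 3: A randomly forced oscillator

Let $dU=V\,dt$ and $dV=F(U,V)\,dt+dB$, with $U,V\in\mathbb R^m$ and $F$ Lipschitz. With saturating displacement sensors $h_k=\tanh U_k$, the model is realizable as in Example 2.

With any non-constant sensor of the velocities alone, every translation of $U$ is hidden, because the displacement subspace and $\mathcal N$ span the state space. The model is then not realizable.

### 6.4 Example 4: A chaotic system with a linear sensor

Take the noise-free Lorenz system, with its drift smoothly cut off outside a large ball, and $h(x)=x_1$. The first component of the drift is non-zero and compactly supported, so $P_2=\{0\}$. By Theorem 2 the model is realizable, although every update is an affine map.

## 7. Conclusions

For Lipschitz models with additive noise and a non-affine sensor, a common gain can reproduce the KS solution for all non-atomic priors exactly when there is no hidden translation. Where the criterion holds, a bias that persists as the time step vanishes is due to the choice of gain. Where it fails, some priors require a different form of update.

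The classification is open for affine sensors outside the hypotheses of Theorem 2, and necessity is open for state-dependent diffusion. The main quantitative question is how many updates a given accuracy requires. Our proofs give no such bound, so (3.3) does not by itself remove the curse of dimensionality.

## Appendix I

The *elementary updates* of a function $g=(g_k)$ are the maps $x\mapsto x+g_k(x)a$, $a\in\mathbb R^n$. For a closed subgroup $P$, let $\mathcal E(P)$ be the set of maps $\mathrm{id}+v$ with $v$ Borel and $P$-periodic.

A set $\mathcal S$ of Borel maps of $\mathbb R^n$ is a *closed semigroup* if it contains the translations, is closed under composition, and contains every Borel map that is, for each law $\mu$, a limit in $\mu$-probability of its members. In particular, it is closed under pointwise limits.

Given $\mathcal S$, let $\mathcal C$ be the set of continuous vector fields $v$ with the following property. For each compact $K$ and $\eta>0$, and all small $t>0$, some $S\in\mathcal S$ satisfies

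$$\sup_K|S-\mathrm{id}-tv|\le\eta t.$$

Put $\mathfrak g=\mathcal C\cap(-\mathcal C)$ and $[v_1,v_2]=(v_1\cdot\nabla)v_2-(v_2\cdot\nabla)v_1$.

***Lemma 1:***

*The set $\mathcal C$ is a translation-invariant convex cone, contains the constant fields, and is closed under locally uniform limits. The linear space $\mathfrak g$ is closed under mollification. Its smooth members are closed under differentiation and brackets, and their flows, when complete, belong to $\mathcal S$.*

*Proof:*

Composing two maps adds their fields to first order, by uniform continuity on compact sets. Conjugating by a translation translates the field. Closedness follows from the definition. Mollifications and derivatives are locally uniform limits of linear combinations of translates.

Let $v\in\mathfrak g$ be smooth, and suppose its trajectories from a compact set exist up to time $t$. Compose $j$ members of $\mathcal S$ that are within $\eta t/j$ of $\mathrm{id}+(t/j)v$ near these trajectories. By the error estimate for Euler's method, the result is within $O(\eta+1/j)$ of the flow. Thus local flows are uniform limits, on compact sets, of members of $\mathcal S$. The commutator of the flows of $v_1,v_2$ at time $\sqrt t$ is $\mathrm{id}+t[v_1,v_2]+O(t^{3/2})$, which gives the bracket. □

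***Lemma 2:***

*Suppose $\mathcal S$ contains the elementary updates of a non-affine Lipschitz function $g$. Then $\mathfrak g$ contains every continuous $\mathrm{Per}(g)$-periodic field.*

*Proof:*

There are a component $\gamma$ of $g$, a point $x$ and a vector $a$ with $\gamma(x+a)-2\gamma(x)+\gamma(x-a)\ne0$. Such vectors $a$ form an open set, so they span $\mathbb R^n$. It suffices to fix one and treat the fields parallel to it.

Write $F'=a\cdot\nabla F$, and let $L$ be the space of smooth functions $F$ with $Fa\in\mathfrak g$. It contains $1$ and the mollifications of all $g_k$. It is closed under translation, differentiation and the bracket $[F,H]=FH'-F'H$. With $\mathsf W(F,H)=F'H''-F''H'$, we have

$$2\,\mathsf W(F,H)\,J=[F,[H',J]]-[F',[H,J]]-[[F,H],J']-[[F,H'],J]. \tag{A1}$$

To check this, let $\xi,\eta,\zeta$ stand for differentiation of $F,H,J$ respectively. The right side has the symbol

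$$(\eta-\xi)\{(\zeta-\eta)(\zeta+\eta-\xi)-(\zeta+\eta)(\zeta-\xi-\eta)\}=2\xi\eta(\eta-\xi),$$

which is that of the left side.

Let $\mathcal A$ be the unital algebra generated by the functions $\mathsf W(F,H)$ with $F,H\in L$, and let $Q$ be the group of its common periods. By (A1), $\mathcal AL\subset L$. Since $\mathcal A$ is translation-invariant, it separates the points of $\mathbb R^n/Q$. The Stone-Weierstrass theorem gives

$$\phi Fa\in\mathfrak g\quad\text{for all }F\in L\text{ and all continuous }Q\text{-periodic }\phi. \tag{A2}$$

It remains to show that $Q\subset\mathrm{Per}(g)$, since (A2) with $F=1$ then proves the lemma.

*Step 1: $Q$ does not contain the line $\mathbb Ra$.* Suppose it does. Then $\mathsf W(F,H)'=F'H'''-F'''H'$ vanishes for all $F,H\in L$. Translating $H$ gives

$$F'(x)H'''(z)=F'''(x)H'(z)\quad\text{for all }x,z.$$

Take for $H$ a mollification of $\gamma$ with $H''\not\equiv0$, and choose $z$ with $H'(z)\neq0$. We obtain a constant $\lambda$ such that $F'''=\lambda F'$ for all $F\in L$. The function $H'$ is bounded, and is non-constant on some line parallel to $a$. Hence $\lambda=-\omega^2<0$.

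By mollification, every continuous $F$ with $Fa\in\mathfrak g$ is therefore a combination of $1,\cos\omega s,\sin\omega s$ on each line $x+sa$. This applies to $\gamma$. In particular, $\gamma'$ and $\gamma''$ are fixed linear combinations of translates of $\gamma$, and so are continuous.

The composition of $\mathrm{id}+s\gamma a$ and $\mathrm{id}-s\gamma a$ is $\mathrm{id}-s^2\gamma\gamma'a+O(s^3)$. Hence $-\gamma\gamma'a\in\mathcal C$. The four translates of this field by $j\pi a/(2\omega)$, $j=0,1,2,3$, sum to zero. Its negative is thus also in $\mathcal C$, and $\gamma\gamma'a\in\mathfrak g$. But $\gamma\gamma'$ has a non-zero component of frequency $2\omega$ on any line where $\gamma$ is non-constant. This is a contradiction.

*Step 2.* Fix $x$. By Step 1, the curve $s\mapsto x+sa$ is immersed in $\mathbb R^n/Q$. So there are smooth $Q$-periodic functions $\phi,\psi$ with

$$\phi(x)=0,\quad\phi'(x)=1,\quad\psi'(x)=0,\quad\psi''(x)=1.$$

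Let $F\in L$. By (A2), $\phi F$ and $\psi$ lie in $L$, so $\mathsf W(\phi F,\psi)$ is $Q$-periodic. For $p\in Q$, its value at $x+p$ is $F(x+p)$. Hence $F$ is $Q$-periodic. Applying this to the mollifications of the $g_k$ gives $Q\subset\mathrm{Per}(g)$. □

***Lemma 3:***

*Under the hypothesis of Lemma 2, $\mathcal S\supset\mathcal E(P)$, where $P=\mathrm{Per}(g)$.*

*Proof:*

Let $M=\mathbb R^n/P$. This is the product of a Euclidean space and a torus, and $\dim M\ge1$. A *configuration* is an $m$-tuple of points of $\mathbb R^n$ that are distinct modulo $P$.

*Step 1: any configuration can be sent to any other by a continuous map in $\mathcal S\cap\mathcal E(P)$.* By Lemmas 1 and 2, $\mathcal S$ contains the flow of a constant vector times a bump function on $M$. Such a flow moves one point by any small vector and fixes the others. We can therefore move freely within a connected component of the space of configurations. If $\dim M\ge2$, this space is connected, because it is the complement of a locally finite union of affine subspaces of codimension at least two.

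Let $\dim M=1$. Then $g$ depends on one linear coordinate $u$, and after rescaling $P$ is $\{u=0\}$ or $\{u\in\mathbb Z\}$. An elementary update acts on $u$ by $\Theta(u)=u+\alpha\gamma(u)$, where we take $\gamma$ to be a non-affine component of $g$. Choose $s_1<s_2<s_3$ such that the two adjacent chords of $\gamma$ have different slopes, and choose $-1/\alpha$ strictly between these slopes. Then $\Theta(s_2)$ lies strictly above both of $\Theta(s_1),\Theta(s_3)$, or strictly below both.

If $P=\{u=0\}$, the components correspond to the orderings of the $u$-coordinates. Suppose $\Theta(s_2)$ lies above, the other case being symmetric. Choose $m-1$ increasing levels strictly between $\max\{\Theta(s_1),\Theta(s_3)\}$ and $\Theta(s_2)$. Place the first $m-1$ points where $\Theta$ first reaches these levels after $s_1$. The last point can be placed in $(s_2,s_3)$ at any other level in this range. Applying $\Theta$ inserts it anywhere in the ordering, and such insertions generate all permutations.

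If $P=\{u\in\mathbb Z\}$, the components correspond to the orderings of all integer translates of the $u$-coordinates. It suffices to exchange two neighbours. Since $\Theta$ is continuous and decreases somewhere, there are $v_1<v_2<v_1+1$ with $0<\Theta(v_1)-\Theta(v_2)<1$. On $[v_2,v_1+1]$, the function $\Theta$ passes from $\Theta(v_2)$ to $\Theta(v_1)+1$. First hitting times therefore give $v_2<v_3<\dots<v_m<v_1+1$ with

$$\Theta(v_2)<\Theta(v_1)<\Theta(v_3)<\dots<\Theta(v_m)<\Theta(v_2)+1.$$

Placing $m$ consecutive points at $v_1,\dots,v_m$ and applying $\Theta$ makes the exchange.

*Step 2: approximation.* Fix $\mathrm{id}+v\in\mathcal E(P)$, a law $\mu$ and $\varepsilon>0$. By Lusin's theorem we may assume that $v$ is continuous with compact support on $M$. Take a fine grid on $M$ whose faces have zero mass under the projection of $\mu$. Shrinking its cells slightly gives finitely many disjoint closed cells of total mass at least $1-\varepsilon$. We may assume that each has diameter less than $\varepsilon$, and that $v$ varies by less than $\varepsilon$ on each.

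A smooth periodic field with values in $(P^\circ)^\perp$ has a flow that contracts each cell as close to its centre as we wish. Let $x_j\in\mathbb R^n$ represent the centres. Follow this flow by a map from Step 1 that sends each $x_j$ to within $\varepsilon$ of $x_j+v(x_j)$. Both maps commute with translations by $P$. The composition is thus within $4\varepsilon$ of $\mathrm{id}+v$ over the cells. □

***Proof of Theorem 3:***

Every update satisfies (ii). Taking $\mu=(\delta_x+\delta_{x+p})/2$ shows that (i) implies (ii).

The maps satisfying (i) form a closed semigroup. Indeed, to approximate $S_2\circ S_1$ under $\mu$, first approximate $S_2$ under the image of $\mu$ by $S_1$. The approximating map is continuous, so we may then replace $S_1$ by a sufficiently good approximation. Lemma 3 now shows that (ii) implies (i). □

We next bring in the dynamics. The *duration* of a program is the total length of its runs. Let $\mathcal S_*$ be the set of Borel maps $S$ such that, for every $\mu$ and $\varepsilon>0$, some program $\Phi$ of duration less than $\varepsilon$ satisfies

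$$\Pr\{|\Phi(Z)-S(Z)|>\varepsilon\}<\varepsilon,\qquad Z\sim\mu.$$

The output of a program is continuous in probability in its input. By the preceding argument, $\mathcal S_*$ is a closed semigroup. The same argument shows that if $S_1,S_2\in\mathcal S_*$, then the operation "apply $S_1$, run for time $\delta$, apply $S_2$" can be approximated by programs of duration less than $2\delta$. From now on, $\mathfrak g$ refers to $\mathcal S_*$.

***Lemma 4:***

*If $\mathcal S_*$ contains the elementary updates of some non-affine Lipschitz function, then $\mathcal S_*\supset\mathcal E(P_*)$.*

*Proof:*

We show by induction that $\mathcal S_*$ contains the elementary updates of a non-affine Lipschitz $g$ with $\mathrm{Per}(g)\subset P_r$. Lemma 3 then gives $\mathcal S_*\supset\mathcal E(P_r)$. For $r=1$, append $h$ to the given function.

For the inductive step, choose linear coordinates in which $P_r=\mathbb R^{n_1}\times\mathbb Z^{n_2}\times\{0\}$. Let $\rho$ keep the first $n_1$ coordinates and round the others to the nearest multiple of $1/m$, with ties rounded up. Let $\ell$ vanish on $P_r^\circ+\mathcal N$, and let $a\in\mathbb R^n$. Both $\rho$ and

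$$S_\delta(z)=\rho(z)+\delta^{-1}\ell(z-\rho(z))\,a$$

belong to $\mathcal E(P_r)$.

Run (2.1) from $\rho(x)$ for time $\delta$, ending at $z$. With probability tending to one as $\delta\to0$, the rounded coordinates of $z$ are those of $\rho(x)$. On this event $\rho(z)-\rho(x)\in P_r^\circ$. Since $\ell$ also annihilates the noise,

$$\ell(z-\rho(z))=\ell(z-\rho(x))=\int_0^\delta\ell(b(X_s))\,ds.$$

Hence $S_\delta(z)\to\rho(x)+\ell(b(\rho(x)))\,a$ in probability. Letting $m\to\infty$ shows that $\mathcal S_*$ contains the elementary updates of $\ell\circ b$. Append these functions to $g$ and use (2.5). □

***Lemma 5:***

*In the setting of Theorem 2, suppose that $P_*=\{0\}$ and that $b$ is not affine modulo $\mathcal N$. Then the hypothesis of Lemma 4 holds.*

*Proof:*

*Step 1: linear maps.* Let $\mathcal U$ be the space of linear functionals $\ell$ such that $\ell(x)a\in\mathfrak g$ for all $a$. It contains the linear parts of the $h_k$. The invertible maps $\mathrm{id}+\sum_j\ell_j(\cdot)a_j$ with $\ell_j\in\mathcal U$ form a Lie group with two components, distinguished by the sign of the determinant. The identity component is generated by flows of fields in $\mathfrak g$. The other contains an elementary update of $h$, up to a translation. So this group and its closure lie in $\mathcal S_*$.

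For non-zero $\ell\in\mathcal U$, choose $e$ with $\ell(e)=1$ and write $x=ue+w$ with $w\in\ker\ell$. The *shear by $F$* is the map $(u,w)\mapsto(u+F(w),w)$. If it lies in $\mathcal S_*$, conjugation by scalings of $u$ gives the shears by all multiples of $F$, so that $F(w)e\in\mathfrak g$ when $F$ is continuous.

*Step 2: one shear by a non-affine Lipschitz function $\gamma$ suffices.* Let $\mathcal V$ be the space of continuous $F$ with $F(w)e\in\mathfrak g$. For smooth $F,H\in\mathcal V$ and $a\in\ker\ell$,

$$[Fe,[He,ua]]=-\{a\cdot\nabla(FH)\}\,e.$$

Integrating over translates gives $FH-(FH)(\cdot+a)\in\mathcal V$. Suppose $F$ and $H$ are bounded, and average over $a$ in a ball of radius $R$. The averages of $(FH)(\cdot+a)$ are bounded and have oscillation $O(1/R)$ on compact sets. A subsequence converges to a constant, so $FH\in\mathcal V$.

The bounded smooth members of $\mathcal V$ thus form a translation-invariant algebra. It contains a non-constant function, namely a derivative of a mollification of $\gamma$. Its common periods form a proper closed subgroup of $\ker\ell$, which lies in $\{\theta\in\mathbb Z\}$ for some non-zero linear functional $\theta$ on $\ker\ell$. By Stone-Weierstrass and Lemma 1, $\mathcal S_*$ contains the shear by $\psi\circ\theta$ for every smooth 1-periodic $\psi$. By closedness, the same holds for Borel 1-periodic $\psi$.

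We now store $u$ in the low-order digits of $\theta(w)$. Choose $a_0\in\ker\ell$ with $\theta(a_0)=1$. Let $\chi(s)$ be $s$ minus the nearest multiple of $1/m$. For a continuous function $\phi$, apply in turn

$$u\leftarrow m^{-2}u+\chi(\theta(w)),\qquad w\leftarrow w-ua_0,\qquad u\leftarrow\phi\big(-m^2\chi(\theta(w))\big).$$

Each of these maps is composed of linear maps from Step 1 and the shears just obtained. If the initial value $u_0$ satisfies $|u_0|<m/2$, then $\chi(\theta(w))=-m^{-2}u_0$ after the second map. The final state is therefore $(\phi(u_0),w+O(1/m))$. Letting $m\to\infty$ shows that $\mathcal S_*$ contains $R_\phi:(u,w)\mapsto(\phi(u),w)$.

Take the homeomorphism $\phi(u)=2u+|u|$, and let $a=\alpha e+a_1$ with $a_1\in\ker\ell$. Apply $R_\phi$, then $w\leftarrow w+ua_1$, then $R_{\phi^{-1}+\alpha\,\mathrm{id}}$. The result is $x\mapsto x+\phi(\ell(x))a$, as required.

*Step 3: the drift supplies such a shear.* Let $\ell\in\mathcal U$ be non-zero and vanish on $\mathcal N$, and let $c\in\mathbb R^n$. Apply $x\mapsto c+\delta ue+w$, run for time $\delta$, and apply the inverse map. As $\delta\to0$, this converges in probability to the shear by $w\mapsto\ell(b(c+w))$. We are done unless all these functions are affine, so assume that they are.

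Then $\ell(b(ue+w))=\alpha(u)+\beta_u(w)$ with $\beta_u$ linear. As $b$ is globally Lipschitz, $\beta_u=\beta$ does not depend on $u$. Extend it by $\beta(e)=0$. The shears give $\beta e\in\mathfrak g$, and

$$[\beta e,\ell a]=\beta a-\beta(a)\,\ell e$$

then shows that $\beta\in\mathcal U$. So $\ell\circ b$ is invariant under the common kernel $K$ of $\mathcal U$. This holds for every $\ell$ vanishing on $K+\mathcal N$, so $K$ is hidden. Hence $K=\{0\}$, and $\mathcal S_*$ contains all affine maps.

Write $D_pF=F(\cdot+p)-F$. We have shown that $D_p(\ell\circ b)$ is constant whenever $\ell$ vanishes on $\mathcal N+\mathbb Rp$. Consequently

$$D_pD_{p'}b(x)\in(\mathcal N+\mathbb Rp)\cap(\mathcal N+\mathbb Rp').$$

If $\dim\mathcal N\le n-2$, the right side equals $\mathcal N$ for a dense set of pairs $(p,p')$. Then $b$ is affine modulo $\mathcal N$, contrary to hypothesis. The hypothesis also excludes $\dim\mathcal N=n$.

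The remaining case is $\mathcal N=\ker\ell$. Since $n\ge2$, we have $f\ne0$, so $b(x)=Ax+b_1(x)$ with $b_1$ bounded. By the form of $\ell\circ b$ found above, $\ell(b_1(x))=\alpha_1(u)$ for a bounded non-constant function $\alpha_1$. Choose a non-zero functional $\theta$ with $\theta(e)=0$, and put $R=\delta^{-3/4}$. Apply

$$\Gamma(u,w)=\{\delta u+\theta(w)\}e+Rw,$$

run for time $\delta$, and apply $\Gamma^{-1}\exp(-\delta A)$. By variation of constants, the net displacement is

$$\Gamma^{-1}\int_0^\delta\exp(-sA)\{b_1(X_s)\,ds+f\,dB_s\}.$$

Its $w$-component tends to zero. The $u$-component of $\Gamma^{-1}$ is $\delta^{-1}(\ell-\theta/R)$. Since $\ell f=0$, the noise contributes $O(\delta^{-1/2}(\delta+R^{-1}))\to0$ in mean square. Since $\delta R\to0$, we have $\ell(X_s)\to\theta(w)$ in probability, uniformly for $s\le\delta$. The limit is thus the shear by $\alpha_1\circ\theta$, which is non-affine. □

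***Proof of sufficiency in Theorems 1 and 2:***

By Lemmas 4 and 5, $\mathcal S_*$ contains every Borel map.

*Step 1: steering a law.* Any non-atomic law can now be carried arbitrarily close to any law by an arbitrarily short program. We can also keep the output non-atomic. Runs create no atoms, because solutions of (2.1) with distinct starting points and the same noise almost surely never meet [23]. In an update $x+h_k(x)a$, replace $a$ by $\lambda a$. Two distinct points have the same image for at most one $\lambda$, so an atom is created for at most countably many $\lambda$. Choose such factors close to one, successively along the program.

*Step 2: an ideal scheme.* Fix $\varepsilon>0$, and let $\mathsf P_s$ be the transition kernel of (2.1). The path $(\pi_t)_{t\le T}$ is compact. So there is a finite list $\nu_1=\pi_0,\nu_2,\dots,\nu_m$ such that, with probability at least $1-\varepsilon$, every $\pi_t$ is within $\varepsilon$ of the list. Choose $\tau>0$ so small that:

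- $d(\nu_j\mathsf P_s,\nu_j)\le\varepsilon$ for all $j$ and all $s\le2\tau$;
- $d(\mu\mathsf P_s,\nu\mathsf P_s)\le2d(\mu,\nu)$ for all $\mu,\nu$ and all $s\le2\tau$;
- with probability at least $1-\varepsilon$, $d(\pi_s,\pi_t)\le\varepsilon$ for all $s,t\le T$ with $|s-t|\le2\tau$.

The second condition can be met because $\mathrm{Lip}(\mathsf P_s\phi)\le e^{Cs}\mathrm{Lip}(\phi)$.

Divide each period $[r\tau,(r+1)\tau)$, $1\le r\le T/\tau$, into $\lceil1/\varepsilon\rceil$ equal half-open slots. Since $Y_\tau$ has a density, some function $I$ of $Y_\tau$ is uniformly distributed on the slot numbers. Call slot $I$ of each period *active*. Let $J_r$ be the index of the listed law nearest to $\pi_{r\tau}$.

The ideal particle follows (2.1), except that strictly inside the active slot of period $r$ it executes a program from Step 1. This program carries its current conditional law to a non-atomic law within $\varepsilon$ of $\nu_{J_r}$. There are finitely many histories $(I,J_1,J_2,\dots)$, so finitely many programs are needed.

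Let $\bar\mu_t$ be the conditional law of the ideal particle. On an event of probability at least $1-2\varepsilon$, the triangle inequality gives

$$d(\bar\mu_t,\pi_t)\le5\varepsilon\quad\text{for all }t\le T\text{ outside the active slots}. \tag{A3}$$

Each fixed $t$ lies in an active slot with probability at most $\varepsilon$.

*Step 3: implementation.* The indicators of the values of $I$ and $J_r$ are $L^1$-limits of continuous functionals of $Y$ on $[0,r\tau]$. The interpolated grid data converge uniformly to $Y$. We may therefore replace $I$ and $J_r$ by functions of the grid data that agree with them with probability tending to one. For small $\Delta$, these are available before the corresponding program starts.

Execute the translations and updates in their prescribed order by steps 3 and 4 of Pseudo-code 1, each as soon as possible after its ideal time. Given the signal path, the $y_i$ are independent Gaussian vectors with covariance $\sigma\sigma^T/\Delta$ and means bounded uniformly in $\Delta$. This has two consequences.

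First, at a step assigned in advance to a translation, $|y_i|\to\infty$ in probability. The update differs from $x+c$ by at most $|c|\,|h(x)|/|y_i|$.

Second, for small $\Delta$ each event $|y_i^k|\le1$ has conditional probability at least a constant times $\sqrt\Delta$. Every waiting time therefore tends to zero in probability, and so does the motion of the particle while it waits.

Each implemented operation thus converges to the ideal one. Between operations the gain is zero, and the Euler scheme converges uniformly in probability [24]. Drive both particles with the same noise, and use induction over the finitely many operations of each history. Their distance then tends to zero in probability, uniformly over the grid times outside the active slots. Since $d\le2$, (A3) gives

$$\limsup_{\Delta\to0}\ \max_{t_i\le T}E\,d(\mu_i,\pi_{t_i})\le5\varepsilon+4\varepsilon+2\varepsilon.$$

A diagonal choice of $\varepsilon$ proves (3.4). □

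***Proof of Remark 1:***

Necessity follows from Theorem 4, which allows any partition. For sufficiency, only the implementation of an operation changes. At each of the finitely many possible operation times, insert enough copies of the following block into the partition.

Take one step of length $\Delta_1$, with gain $-ae_k^T$ for an update and gain $0$ for a translation. A known translation $v$ remains to be made. Then take $m$ steps of length $\Delta_2$ with gain $\vartheta\sqrt{\Delta_2}\,v\,e_1^T\sigma^{-1}$. After each of these, replace $v$ by $(1-\vartheta\zeta)v$, where $\zeta=\sqrt{\Delta_2}\,e_1^T\sigma^{-1}y$ and $y$ is the measurement of that step. These gains use only earlier measurements. The device is a discrete form of Dudley's [25].

As $\Delta_2\to0$, the $\zeta$ become independent standard normal variables, and the prediction and sensor terms in these $m$ steps vanish. For a small fixed $\vartheta>0$ we have $E\log|1-\vartheta\zeta|<0$ in this limit, so $v\to0$ in probability as $m\to\infty$. Letting $\Delta_1\to0$ last, the block converges to the required operation in vanishing time. □

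***Lemma 6:***

*Let $f$ be constant and $\pi_0$ compactly supported. For $\xi\in\mathbb R^q$, let $\pi_0^\xi$ be the law proportional to $e^{\xi\cdot h}\pi_0$. For each $\eta>0$ and all small $T>0$, the event $d(\pi_T,\pi_0^\xi)<\eta$ has positive probability.*

*Proof:*

After a linear change of the measurements, we may take $\sigma$ to be the identity. The Kallianpur-Striebel formula [1] states that

$$\pi_T(\phi)=\frac{E^X[\phi(X_T)\mathcal L]}{E^X[\mathcal L]},\qquad \mathcal L=\exp\Big\{\int_0^Th(X_t)\cdot dY_t-\frac12\int_0^T|h(X_t)|^2dt\Big\},$$

where $E^X$ averages over an independent copy of the signal.

The law of $Y$ on $[0,T]$ is equivalent to that of $W_t+t\xi/T$, so we may evaluate the event under the latter. Then $\mathcal L\to e^{\xi\cdot h(X_0)}$ in probability as $T\to0$. Moreover,

$$E\mathcal L=E\exp\Big\{\frac1T\int_0^T\xi\cdot h(X_t)\,dt\Big\}\to Ee^{\xi\cdot h(X_0)},$$

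because $\sup_{t\le1}|X_t|$ has Gaussian tails. By Scheffé's lemma, $\mathcal L$ converges in $L^1$. Hence $d(\pi_T,\pi_0^\xi)\to0$ in probability under the shifted law. □

***Proof of Theorem 4:***

In each case we find a weakly closed set $\mathcal F$ of laws and a tilt $\pi_0^\xi\notin\mathcal F$. We show that for $t_i\le T$ the distance from $\mu_i$ to $\mathcal F$ tends to zero with $T$, uniformly over schemes and data. Lemma 6 then gives (5.2).

Condition on the data, so that all gains and offsets are fixed. We use the following consequence of the chain rule for relative entropy and Pinsker's inequality. Adding a predictable drift bounded by $C$ to the Brownian increments on $[0,T]$ changes their law by at most $C\sqrt T/2$ in total variation. For (a) and (b), fix $x_1,x_2$ with $h(x_1)\ne h(x_2)$.

(a) Take $p\in P_*\setminus\{0\}$. Choose linear maps $A_1,A_2$ on $P_*^\circ+\mathcal N$ with $v=A_1v+fA_2v$ and $A_1v\in P_*^\circ$. Start a particle $Z$ at $x$ and a particle $Z'$ at $x+p$. Give $Z'$ the Brownian increments of $Z$ with the added drift $-A_2\{b(Z')-b(Z)\}$.

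By (2.4) and induction, $Z'-Z$ stays in $P_*$. A prediction adds $A_1\{b(Z')-b(Z)\}(t_i-t_{i-1})$ to it, and an update leaves it unchanged. By Gronwall's inequality, $|Z'-Z-p|\le|p|/2$ for small $T$. The added drift is therefore bounded. For small $T$, the law of $Z'$ is within $1/10$ in total variation of that of an ordinary particle started at $x+p$.

Let $O$ be the open ball of radius $|p|/4$ about $x_1$. It cannot contain both $Z$ and $Z'$. So the probabilities of lying in $O$, for ordinary particles started at $x$ and $x+p$, sum to at most $11/10$.

Let $\pi_0$ be the equal mixture of the uniform laws on balls of radius $r$ about $x_1$, $x_2$ and $x_2+p$. Then $\mu_i$ lies in the closed set $\mathcal F=\{\mu:\mu(O)\le7/10\}$. Take $\xi$ to be a large multiple of $h(x_1)-h(x_2)$, and then $r$ small. This gives $\pi_0^\xi(O)>7/10$.

(b) Let $\pi_0$ be the equal mixture of the uniform laws on balls of radius $r$ about $x_1$ and $x_2$. Let $\mathcal F$ be the set of laws that are symmetric about some point. It is closed, since the centres of a tight family are bounded.

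If $b$ is affine, the particle is an affine function of its starting point and its Brownian increments, so $\mu_i\in\mathcal F$. A bounded $\mathcal N$-valued term in $b$ amounts to a bounded drift in those increments, and changes $\mu_i$ by $O(\sqrt T)$.

Choose $\xi$ with $\xi\cdot\{h(x_1)-h(x_2)\}=\log3$. As $r\to0$, the law $\pi_0^\xi$ tends to $\frac34\delta_{x_1}+\frac14\delta_{x_2}\notin\mathcal F$. Fix $r$ small enough that $\pi_0^\xi\notin\mathcal F$.

(c) Let $\mathcal F$ be the closed set of translates of $\pi_0$. Let $Z,Z'$ be independent particles with noises $B,B'$, and put $D=Z-Z'$. Taking maxima over all stages up to time $T$,

$$\max|D-D_0|\le T\{\mathrm{Lip}(b)+\Lambda\,\mathrm{Lip}(h)\}\max|D|+\max_{t\le T}|f(B_t-B_t')|.$$

Hence $E|D_i-D_0|=O(\sqrt T)$. Fixing a suitable realization of $Z'$ shows that $\mu_i$ is within $O(\sqrt T)$ of the translate of $\pi_0$ by $Z_i'-Z_0'$.

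Choose $\xi$ such that $\xi\cdot h$ is not $\pi_0$-almost surely constant. Then $\pi_0^\xi$ differs from $\pi_0$ but has the same compact support, so it is not a translate of $\pi_0$. □

***Proof of necessity in Theorems 1 and 2:***

If $P_*\ne\{0\}$, Theorem 4(a) applies. Suppose, in the setting of Theorem 2, that $b$ is affine modulo $\mathcal N$. If $f=0$, then $b$ is affine. Otherwise $b$ is an affine map plus a bounded function $b_1$. Modulo $\mathcal N$, the function $b_1$ is both affine and bounded, hence constant. In either case Theorem 4(b) applies. □
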